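# A CUBE ROOT LAW FOR CONVEX CONSTRAINED MONOTONE EQUATIONS WITH UNKNOWN SCALAR NONLINEARITIES AND FEASIBLE EVALUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation $B(x)+A^Tg(Ax)=0$ on a closed convex set $\Lambda\subseteq\mathbb R^n$. The set, the matrix $A$ with $\|A\|\le1$, and the monotone $L$-Lipschitz operator $B$ are known. The map $g$ consists of $m$ unknown nondecreasing $L$-Lipschitz functions of one variable, which can be observed only at points of $\Lambda$. If a solution lies within distance $R$ of the starting point, a deterministic derivative-free method reaches residual $\varepsilon$ with $O(m^{1/3}\log^5(mLR/\varepsilon))$ evaluations. Only evaluations are counted: auxiliary problems with known data are solved exactly, and no polynomial running time is claimed. The exponent $1/3$ is optimal. Even for diagonal systems, every randomized method with feasible evaluations needs $\Omega(s/\log s)$ of them in the worst case, where $s=\min\{n^{1/3},LR/\varepsilon\}$. This determines the complexity of diagonal systems at every accuracy, up to logarithmic factors. Finally, we apply both bounds to traffic equilibria with unknown link delays.

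**Keywords.** Derivative-free method; Evaluation complexity; Feasible method; Inertial method; Nonlinear monotone equations.

## 1. INTRODUCTION

Let $\Lambda\subseteq\mathbb R^n$ be closed and convex. Consider the problem

$$F(x)=0,\qquad x\in\Lambda,\tag{1.1}$$

where $F$ is monotone, that is, $\langle F(x)-F(y),x-y\rangle\ge0$. Many derivative-free methods for (1.1) descend from the hyperplane projection method of Solodov and Svaiter [2]. Muhammad et al. [1] asked whether inertia makes them faster, and measured the gain by the number of evaluations of $F$; see also [3, 4].

Eight of the ten test problems in [1] (all except Problems 3.4 and 3.9) have, on $\Lambda$, the form

$$F(x)=B(x)+A^Tg(Ax),\qquad g(u)=(g_1(u_1),\dots,g_m(u_m))^T,\tag{1.2}$$

with $A=I$, with $B$ linear and monotone, and with every $g_i$ nondecreasing. Nonlinear resistive networks and traffic networks have this form too. We call the system *diagonal* if $B=0$ and $A=I$.

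The algorithms of [1] evaluate $F$ at inertial and line search points that may lie outside $\Lambda$. This is not always possible or useful. A machine or a road network can be observed only in states that it can occupy. Moreover, Problems 3.1 and 3.6 of [1] are monotone on $\Lambda$ but not on $\mathbb R^n$.

**Definition 1.1.** An *evaluation* at $x$ returns the vector $g(Ax)$. A *feasible method* knows $\Lambda$, $A$ and $B$, makes all its evaluations at points of $\Lambda$, and returns a point of $\Lambda$. Its cost is the number of evaluations.

For $A=I$, an evaluation is equivalent to an evaluation of $F$. We ask how many evaluations the best feasible method needs, and whether inertia attains this number.

Accelerated first-order methods give bounds that are polynomial in $1/\varepsilon$ [5, 6], as do the recent optimal methods for finite sums [7]. Cutting plane methods for monotone problems depend logarithmically on $1/\varepsilon$, but their bounds are at least linear in $n$; see [8]. Separability is exploited by Hochbaum and Shanthikumar [9] and by Dong et al. [10]. The latter also discuss interior point methods, which take about $\sqrt m$ iterations. These works query the individual terms at arguments that need not come from a common feasible point. The classical lower bounds [11], and the cube root bound for parallel minimization [12], concern functions that are not separable.

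In this paper, we prove the following for Lipschitz continuous data (Assumption 2.1).

* A deterministic feasible method finds $x\in\Lambda$ with $\|F(x)\|\le\varepsilon$ using $O(m^{1/3}\log^5(mLR/\varepsilon))$ evaluations (Theorem 2.2). No strong monotonicity, error bound or constraint qualification is needed. The auxiliary computations are not charged, and one of them is a nonconvex search.
* Randomized feasible methods need $\Omega(s/\log s)$ evaluations on diagonal systems in the worst case, where $s=\min\{n^{1/3},LR/\varepsilon\}$ (Theorem 3.1).
* Consequently, on diagonal systems a known inertial method is optimal among feasible methods, up to a logarithm, when $LR/\varepsilon\le n^{1/3}$. Beyond that point, further accuracy costs only logarithmic factors (Corollary 3.1).

To our knowledge, neither the upper bound nor any lower bound polynomial in $m$ was known in this model, even for separable convex minimization.

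Several ideas come from earlier work. Improving a point with a constant-factor model of the remainder is the principle of iterative refinement [13]. Balancing many short steps against few exceptional coordinates resembles width reduction [14]. Our averaging weights are accuracy certificates in the sense of [8]. The lower bound is a pointer chasing argument (compare [15]) in a random switching network of the kind studied in [16].

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $u^\pm=\max\{\pm u,0\}$, and $a_1,\dots,a_m$ are the rows of $A$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

Section 2 presents the algorithms and their analysis. Section 3 contains the lower bound, the comparison with inertial methods and the application. Section 4 concludes.

## 2. FEASIBLE DERIVATIVE-FREE ALGORITHMS AND THEIR CONVERGENCE ANALYSIS

Let $x_0\in\Lambda$ and $L,R>0$ be given, and put $X_0:=\{x\in\Lambda:\|x-x_0\|\le R\}$.

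**Assumption 2.1.**

A. Problem (1.1)–(1.2) has a solution $x^*\in X_0$.

B. The operator $B:\mathbb R^n\to\mathbb R^n$ is monotone and $L$-Lipschitz, $\|A\|\le1$, and $m\ge2$.

C. Each $g_i$ is nondecreasing and $L$-Lipschitz on $\{\langle a_i,x\rangle:x\in X_0\}$.

We first solve a regularized variational inequality in a normalized setting.

**Assumption 2.2.** The known set $X\subseteq\Lambda$ is compact and convex, contains $x_0$, and has diameter at most $1$. Conditions B and C hold with $L=1$ and with $X$ in place of $X_0$. Moreover, $\|F\|\le2$ on $X$.

For $\eta\in(0,1]$, let $B_\eta(x):=B(x)+\eta(x-x_0)$. By strong monotonicity, there is a unique $\hat x\in X$ such that

$$\langle B_\eta(\hat x)+A^Tg(A\hat x),\,x-\hat x\rangle\ge0\quad\text{for all }x\in X.\tag{2.1}$$

We use the parameters

$$N:=2m,\quad \nu:=600N,\quad \lambda:=\log_2\nu,\quad k:=\lceil(m\lambda^5)^{1/3}\rceil,\quad \kappa:=\min\{k^2,N\},$$

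$$\kappa':=\frac{\kappa}{2\lambda^2},\quad Q:=\Big\lceil\frac{8\nu}{\kappa'}\Big\rceil,\quad p:=\Big\lceil\log_2\frac{24N}{\eta^3}\Big\rceil,\quad \delta:=2^{-p}.$$

Let $\mathcal E:=\{1,\dots,m\}\times\{-1,1\}$, so that $|\mathcal E|=N$. For $e=(i,\sigma)\in\mathcal E$ and $h\in\mathbb R^n$, write $h_e:=\sigma\langle a_i,h\rangle$.

The method maintains a finite set $P\subseteq X$ and a center $c\in\operatorname{conv}P$. They define the *ranges* $\ell_e$ and a seminorm:

$$\ell_e:=\delta+\max_{x\in P}(x-c)_e\ge\delta,\qquad \|h\|_\ell:=\sum_{e\in\mathcal E}\frac{|h_e|}{\ell_e}.$$

The ranges are updated whenever $P$ or $c$ changes. While $c$ is fixed, they can only increase.

Let $f(x):=\sum_if_i(\langle a_i,x\rangle)$, where $f_i'=g_i$. For $e=(i,\sigma)$ and $0\le u\le\max_{x\in X}(x-c)_e$, set

$$\gamma_e(u):=\sigma\big[g_i(\langle a_i,c\rangle+\sigma u)-g_i(\langle a_i,c\rangle)\big].$$

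This function is continuous and nondecreasing, with $\gamma_e(0)=0$ and $\gamma_e\le1$. For $h\in X-c$,

$$f(c+h)=f(c)+\langle A^Tg(Ac),h\rangle+D(h),\qquad D(h):=\sum_e\int(h_e-a)^+\,d\gamma_e(a).\tag{2.2}$$

The method works in cycles, during which $c$ is fixed. To *sweep* a point $x\in X$ means to evaluate at the feasible points $c+2^{-r}(x-c)$, $r=0,\dots,p$.

The *samples* of $e$ are $0$ and the positive numbers $(x-c)_e$ for which $x$ has been evaluated in the current cycle. Let $\lfloor u\rfloor_e$ be the largest sample not exceeding $u$. Let $\lceil a\rceil_e$ be the smallest sample that is at least $a$, or $+\infty$ if there is none. The *model* of $D$ is

$$\widetilde D(h):=\sum_e\int_0^{h_e^+}\gamma_e(\lfloor u\rfloor_e)\,du=\sum_e\int(h_e-\lceil a\rceil_e)^+\,d\gamma_e(a).\tag{2.3}$$

The first expression shows that $\widetilde D$ is a known finite convex function on $\mathbb R^n$. The second follows from Fubini's theorem and shows that $\widetilde D\le D$ on $X-c$.

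We now state the algorithms.

---

**Algorithm 1: Selection of Exploratory Points**

**Input:** $c$, $P$, and a convex set $Z\subseteq X-c$ with $0\in Z$ and $\|h\|_\ell\le\nu$ on $Z$.

For $t=2,4,\dots,2^{\lfloor\lambda\rfloor}$, set $S:=\mathcal E$ and $H:=\lceil\kappa'/t\rceil$, and repeat the following steps until $S=\emptyset$.

**Step 1:** Choose a maximal, possibly empty, family of points $y^1,\dots,y^J\in Z$ and pairwise disjoint $H$-element sets $E_1,\dots,E_J\subseteq S$ such that $y^j_e\ge t\ell_e$ for $e\in E_j$. Put $U:=\bigcup_jE_j$.

**Step 2:** If $|U|\le|S|/2$, replace $S$ by $U$. Otherwise, add to $P$ at most $Q$ points of $c+Z$ that at least double $\ell_e$ for at least half of the indices $e\in U$.

---

**Algorithm 2: One Cycle**

**Input:** $X$, $c$, $P$ and $\mu\ge\delta$.

**Step 0:** Fix $Z:=\{h\in X-c:\|h\|_\ell\le\nu\}$ and run Algorithm 1. Denote the resulting ranges by $s_e$, and define the convex function

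$$\varphi(h):=\sum_e\int_0^{h_e}\frac{du}{s_e+u^-}.$$

Evaluate at $c$, and sweep every point of $P$.

**Step 1:** For $j=1,\dots,2k$, let $\ell^j_e$ and $D_j$ be the current ranges and model, and put

$$Z_j:=\{h\in Z:h_e\le k\ell_e^j\text{ for all }e\}.$$

Find $h^j\in Z_j$ and $\xi^j\in\partial D_j(h^j)$ such that

$$G^j:=B_\eta(c+h^j)+A^Tg(Ac)+\xi^j+\mu\nabla\varphi(h^j)$$

satisfies $\langle G^j,h-h^j\rangle\ge0$ for all $h\in Z_j$. Add $c+h^j$ to $P$ and sweep it.

**Step 2:** Find $\alpha_1,\dots,\alpha_{2k}\in[0,1/k]$ with sum $1$ such that

$$\sum_j\alpha_j\langle G^j,h^j-y\rangle\le0\quad\text{for all }y\in Z.\tag{2.4}$$

**Step 3:** Put $\bar h:=\sum_j\alpha_jh^j$ and replace $c$ by $c':=c+\bar h/3$.

---

**Algorithm 3: The Feasible Method**

**Step 0:** Set $c:=x_0$ and $P:=\{x_0\}$. For $q=p,p-1,\dots,1$, run Algorithm 2 with $\mu=1$ on the set $X^{(q)}:=x_0+2^{-q}(X-x_0)$, using *zero data*: both $B_\eta$ and $g$ are replaced by $0$. This needs no evaluations.

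**Step 1:** Set $\mu:=1$. While $24N\mu>\eta^3$, run Algorithm 2 on $X$ with the true data, and then replace $\mu$ by $3\mu/4$.

**Step 2:** Return $c$.

---

**Remark 2.1.** The subproblem in Step 1 of Algorithm 2 involves only known data. It is solvable because $Z_j$ is compact, convex and contains $0$, and a maximally monotone operator with bounded domain is surjective [17]. The new center lies in $\operatorname{conv}P$. The loop of Algorithm 3 keeps $\mu\ge\delta$.

The first lemma shows that Algorithm 1 is well defined, and that afterwards no point of $Z$ exceeds the ranges by much in total.

**Lemma 2.1.** *Algorithm 1 can be carried out, and it adds $O(k)$ points to $P$. Its final ranges $s_e$ satisfy*

$$\sum_{e:\ y_e\ge2s_e}\frac{y_e}{s_e}\le\kappa\quad\text{for all }y\in Z.\tag{2.5}$$

*Proof.* We first construct the points required in Step 2. If $J\le Q$, take all the points $c+y^j$.

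Let $J>Q$, and put $b:=\lceil J/Q\rceil$. Since $\kappa'\le Ht$ and $|U|=JH\le\nu$,

$$b\le\frac{2J}{Q}\le\frac{|U|t}{4\nu}\le\frac t4.\tag{2.6}$$

Order the points $y^j$ randomly, and cut the list into at most $Q$ groups of size at most $b$. Two given indices fall into the same group with probability at most $(b-1)/(J-1)\le b/J$. For $e\in E_j$, let $I_e$ be the sum of $|y_e^{j'}|/\ell_e$ over the indices $j'\ne j$ in the group of $j$. Then

$$\mathbb E\sum_{e\in U}I_e\le\frac bJ\sum_{j'}\|y^{j'}\|_\ell\le b\nu\le\frac{|U|t}4.$$

Hence some grouping has $I_e\le t/2$ for at least half of the indices in $U$.

For each of its groups, let $z$ be the sum of the points in the group divided by $b$. Then $z\in Z$, because $Z$ is convex and contains $0$. If $e\in E_j$ and $I_e\le t/2$, then (2.6) shows that the group of $j$ gives $z_e\ge t\ell_e/(2b)\ge2\ell_e$. The points $c+z$ are therefore as required.

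Next we count the points. Let $\ell^0_e$ be the ranges at the start of Algorithm 1. An index $e\in U$ satisfies $2\ell_e\le\nu\ell_e^0$, so it is doubled as a member of $U$ at most $\lambda$ times. Each addition of points doubles more than $|S|/4$ ranges with indices in $U\subseteq S$. Thus there are at most $4\lambda$ additions for each set $S$.

For each $t$, the set $S$ is replaced at most $1+\log_2N\le\lambda$ times, and there are at most $\lambda$ values of $t$. The number of added points is at most

$$4\lambda^3Q=O\big(\lambda^5(1+m/k^2)\big)=O(k).$$

Finally, fix $y\in Z$. When $S$ is replaced by $U$, maximality shows that at most $H-1\le\kappa'/t$ indices of $S\setminus U$ satisfy $y_e\ge t\ell_e$. This remains true as the ranges increase. Therefore

$$|\{e:y_e\ge ts_e\}|\le\lambda\kappa'/t.$$

Each ratio in (2.5) is at most $\nu$, so it belongs to $[t,2t)$ for one of the values of $t$. The sum in (2.5) is thus at most $2\lambda^2\kappa'=\kappa$. $\square$

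The next lemma removes the restrictions $h_e\le k\ell_e^j$ by averaging.

**Lemma 2.2.** *The weights in Step 2 of Algorithm 2 exist.*

*Proof.* Fix $y\in Z$. Call $j$ *blocked* if $y_e>h^j_e=k\ell^j_e$ for some $e$. In that case, adding $c+h^j$ to $P$ multiplies the range of $e$ by at least $k$.

If $e$ blocks $b\ge1$ steps, then $y_e/s_e>k^b\ge kb\ge2$. By (2.5), at most $\kappa/k\le k$ steps are blocked.

If $j$ is not blocked, then $h^j+\tau(y-h^j)\in Z_j$ for small $\tau>0$. Hence $\langle G^j,h^j-y\rangle\le0$. Giving weight $1/k$ to each of $k$ unblocked steps yields the inequality in (2.4) for this $y$.

The expression in (2.4) is affine in $y$ and linear in $\alpha$, and both variables range over compact convex sets. By the minimax theorem, one $\alpha$ works for all $y\in Z$. $\square$

A step may leave the sampled region, where the model is inaccurate. The following lemma shows that the average compensates for this, because each threshold is crossed for the first time only once.

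**Lemma 2.3.** *In Algorithm 2,*

$$3D(\bar h/3)\le\sum_j\alpha_jD_j(h^j)+2N\delta.$$

*Proof.* Fix $e$ and $a>0$. Let $a_j$ denote the value of $\lceil a\rceil_e$ used in $D_j$, and put $\rho_j:=\ell_e^j-\delta\in[0,1]$.

If $\rho_j\ge a$, then $\rho_j,\rho_j/2,\dots,2^{-p}\rho_j$ are samples. Hence $a_j\le\max\{2a,\delta\}$, and

$$h^j_e\le(h^j_e-a_j)^++2a+\delta.$$

Among the steps with $\rho_j<a$, at most one has $h_e^j\ge a$, since all later steps then have $\rho_{j'}\ge a$. For that step, $\alpha_jh^j_e\le\ell_e^j\le a+\delta$. The other steps with $\rho_j<a$ have $h^j_e<a$.

Summing with the weights $\alpha_j$ gives $\bar h_e\le\sum_j\alpha_j(h_e^j-a_j)^++3a+2\delta$. Therefore

$$3(\bar h_e/3-a)^+\le\sum_j\alpha_j(h^j_e-a_j)^++2\delta.$$

Integrate against $d\gamma_e(a)$, whose total mass is at most $1$, and sum over $e$. $\square$

We measure progress by

$$\Delta(x):=\langle B_\eta(\hat x),x-\hat x\rangle+f(x)-f(\hat x)+\eta\|x-\hat x\|^2.$$

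By (2.1) and the convexity of $f$,

$$\Delta(x)\ge\eta\|x-\hat x\|^2\quad\text{on }X.\tag{2.7}$$

For a cycle with zero data, every point of the set on which it runs solves the corresponding variational inequality. In that case, we let $\hat x$ be any such point and use $\eta=0$ in $\Delta$, so that $\Delta\equiv0$. The next lemma covers both kinds of cycle.

**Lemma 2.4.** *Suppose that $\Delta(c)\le24N\mu$ and $\|\hat x-c\|_\ell\le\nu$ at the start of Algorithm 2. Then the new center $c'$ and its ranges $\ell'$ satisfy*

$$\Delta(c')\le18N\mu,\qquad\|\hat x-c'\|_{\ell'}\le\nu/3.$$

*Proof.* Put $y:=\hat x-c\in Z$, and define

$$v_e:=\sum_j\alpha_j(h_e^j)^+,\qquad w_e:=\sum_j\alpha_j(h_e^j)^-,\qquad W:=\sum_e\frac{y_e^-}{s_e+w_e}.$$

By (2.5),

$$\sum_e y_e^+/s_e\le2N+\kappa\le3N.\tag{2.8}$$

It follows that

$$\langle\nabla\varphi(h^j),h^j-y\rangle=\sum_e\frac{h^j_e-y_e^++y_e^-}{s_e+(h^j_e)^-}\ge-4N+\sum_e\frac{y_e^-}{s_e+(h_e^j)^-}.$$

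Jensen's inequality now gives

$$\sum_j\alpha_j\langle\nabla\varphi(h^j),h^j-y\rangle\ge W-4N.\tag{2.9}$$

Let $\beta:=B_\eta(\hat x)+A^Tg(Ac)$. By (2.2),

$$\Delta(c+h)=\langle\beta,h-y\rangle+D(h)-D(y)+\eta\|h-y\|^2.$$

The strong monotonicity of $B_\eta$, the subgradient inequality and $D_j(y)\le D(y)$ give

$$\langle G^j-\mu\nabla\varphi(h^j),h^j-y\rangle\ge\langle\beta,h^j-y\rangle+D_j(h^j)-D(y)+\eta\|h^j-y\|^2.$$

We average this inequality and apply Lemma 2.3. By convexity,

$$\sum_j\alpha_j\|h^j-y\|^2\ge\|\bar h-y\|^2\ge3\|\bar h/3-y\|^2-2\|y\|^2.$$

We obtain

$$\sum_j\alpha_j\langle G^j-\mu\nabla\varphi(h^j),h^j-y\rangle\ge3\Delta(c')-2\Delta(c)-2N\delta.\tag{2.10}$$

Combining (2.4), (2.9), (2.10) and $\delta\le\mu$ yields

$$3\Delta(c')+\mu W\le2\Delta(c)+6N\mu\le54N\mu.$$

Both terms on the left are nonnegative. Hence $\Delta(c')\le18N\mu$ and $W\le54N$.

Let $\ell_e^*$ be the ranges just before the center moves. Then $\ell_e^*\ge\max\{s_e,v_e\}$, and so

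$$\ell_e'=\ell^*_e-\frac{v_e-w_e}3\ge\frac{2\ell_e^*+w_e}{3}\ge\frac13\max\{2s_e,\ s_e+w_e,\ v_e+w_e\}.$$

Since $|(\hat x-c')_e|\le y_e^++y_e^-+(v_e+w_e)/3$, we conclude from (2.8) that

$$\|\hat x-c'\|_{\ell'}\le\tfrac92N+3W+N\le200N=\nu/3.\qquad\square$$

**Theorem 2.1.** *Suppose that Assumption 2.2 holds, and let $\eta\in(0,1]$. Algorithm 3 makes $O(m^{1/3}\log^5(m/\eta))$ evaluations, all in $X$. It returns $c\in X$ with*

$$\|c-\hat x\|\le\eta,\qquad\max_{x\in X}\langle F(c),c-x\rangle\le5\eta.$$

*Proof.* Initially $\ell_e=\delta=2^{-p}$, so $\|x-c\|_\ell\le N\le\nu$ for all $x\in X^{(p)}$.

Suppose that $\|x-c\|_\ell\le\nu$ on $X^{(q)}$ before the cycle on that set. Lemma 2.4 with zero data applies to every point of $X^{(q)}$. Thus $\|x-c\|_\ell\le\nu/3$ on $X^{(q)}$ after the cycle. Every point of $X^{(q-1)}$ has the form $2x-x_0$ with $x,x_0\in X^{(q)}$, so the bound $\nu$ then holds on $X^{(q-1)}$. By induction, $\|\hat x-c\|_\ell\le\nu$ after Step 0.

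On $X$ we have $\Delta\le\|F(\hat x)+\eta(\hat x-x_0)\|+\frac12+\eta\le24N$. Hence the hypotheses of Lemma 2.4 hold with $\mu=1$. The lemma shows that they persist throughout Step 1. At termination $\Delta(c)\le\eta^3$, and (2.7) gives $\|c-\hat x\|\le\eta$.

By (2.1), $\langle F(\hat x),\hat x-x\rangle\le\eta$ for $x\in X$. Since $F$ is $2$-Lipschitz and bounded by $2$ on $X$, replacing $\hat x$ by $c$ adds at most $4\eta$.

There are $O(p)$ cycles, and each adds $O(k)$ points to $P$. A cycle therefore makes $O(kp)$ sweeps of $p+1$ evaluations each. The total is $O(kp^3)=O(m^{1/3}\log^5(m/\eta))$. $\square$

When $B$ is not a gradient, a solution of the variational inequality for $F$ need not be a zero of $F$. A second run of the algorithm deals with this.

**Theorem 2.2.** *Suppose that Assumption 2.1 holds, and let $0<\varepsilon\le LR$. A deterministic feasible method finds $x\in\Lambda$ with $\|F(x)\|\le\varepsilon$ using*

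$$O\big(m^{1/3}\log^5(mLR/\varepsilon)\big)$$

*evaluations.*

*Proof.* Divide the variables by $2R$ and the operator by $2LR$. Then Assumption 2.2 holds with $X$ equal to the rescaled set $X_0$, and the tolerance becomes $\varepsilon':=\varepsilon/(2LR)$. Put $\eta:=(\varepsilon'/10)^4$. Since each $g_i$ is nondecreasing and $1$-Lipschitz,

$$\|g(Ax)-g(Ax^*)\|^2\le\langle g(Ax)-g(Ax^*),A(x-x^*)\rangle\quad\text{on }X.\tag{2.11}$$

Run Algorithm 3, and evaluate $u:=g(Ac)$ at its output. Testing (2.1) with $x^*$ gives $\langle F(\hat x)-F(x^*),\hat x-x^*\rangle\le\eta$. By the monotonicity of $B$, (2.11) and Theorem 2.1,

$$\|u-g(Ax^*)\|\le\eta+\sqrt\eta\le2\sqrt\eta.\tag{2.12}$$

Define

$$C(x):=B(x)+A^Tu,\qquad X':=\operatorname{conv}\{z\in X:\|C(z)\|\le2\sqrt\eta\}.$$

The set $X'$ is known and compact, and it contains $x^*$ by (2.12).

We claim that $\|C\|\le5\eta^{1/4}$ on $X'$. Let $x\in X'$ with $C(x)\neq0$. Put $t:=\eta^{1/4}$ and $v:=x-tC(x)/\|C(x)\|$. Each point $z$ in the definition of $X'$ satisfies

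$$\langle C(v),z-v\rangle\le\langle C(z),z-v\rangle\le4\sqrt\eta.$$

Taking convex combinations gives $t(\|C(x)\|-t)\le\langle C(v),x-v\rangle\le4\sqrt\eta$. This proves the claim.

Now run Algorithm 3 on $X'$, from any of its points, with $B$ replaced by the constant $-A^Tu$. Assumption 2.2 holds for these data. Let $\hat z$ be the new solution of (2.1), and let $z$ be the output. Testing with $x^*$ gives $\langle g(A\hat z)-u,A(\hat z-x^*)\rangle\le\eta$. By (2.11) and (2.12),

$$\|g(A\hat z)-g(Ax^*)\|^2\le3\sqrt\eta.$$

Hence $\|g(Az)-u\|\le\eta+\sqrt3\,\eta^{1/4}+2\sqrt\eta\le5\eta^{1/4}$, and

$$\|F(z)\|\le\|C(z)\|+\|g(Az)-u\|\le10\eta^{1/4}=\varepsilon'.$$

The number of evaluations follows from Theorem 2.1. $\square$

## 3. LOWER BOUND AND COMPARISONS

In this section, we show that the exponent $1/3$ cannot be lowered. We then compare Algorithm 3 with inertial methods and apply the results to traffic networks.

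### 3.1. A worst-case test problem

Let $w,T\ge1$ be integers, and put $M:=2^w$ and $K:=2Tw$. Consider the directed graph with vertices $(t,v)$, where $0\le t\le K$ and $v\in\{0,1\}^w$. We call $v$ a *wire*.

Layer $t$ has two edges leaving each vertex $(t-1,v)$. They lead to $(t,v)$ and $(t,v')$, where $v'$ is $v$ with bit $t\bmod w$ flipped. The four edges of layer $t$ between the wires $v$ and $v'$ form a *switch*. There are $M/2$ switches in each layer and $2MK$ edges in total.

Let $\Lambda$ be the convex hull of the indicator vectors of the paths from $(0,0)$ to the vertices with $t=K$. This is the polytope of unit flows. Let $x_0$ be one of these indicator vectors.

Each switch has one of two settings. Either its two straight edges are *open* and its two crossing edges are *closed*, or conversely. For an edge $e$, put

$$g_e(u):=\begin{cases}0,&e\text{ open},\\ \big(u-\frac1{4K}\big)^+,&e\text{ closed}.\end{cases}\tag{3.1}$$

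Let $F=g$. Exactly one path from $(0,0)$ uses only open edges, and we call it the *true path*. Its indicator $x^*$ satisfies $F(x^*)=0$ and $\|x^*-x_0\|\le\sqrt{2K}$.

A point $x\in\Lambda$ *probes* a switch if $x_e>1/(4K)$ on one of its edges. Each layer carries total flow $1$, so $x$ probes at most $4K$ switches in each layer. The value $F(x)$ is determined by $x$ and the settings of the probed switches.

**Lemma 3.1.** *If $x\in\Lambda$ and $\|F(x)\|\le1/(4\sqrt K)$, then $x$ probes every switch on the true path.*

*Proof.* The $K$ closed edges that leave the true path carry total flow at most $\frac14+\sqrt K\|F(x)\|\le\frac12$. Every other path uses one of them. Thus the true path has weight at least $1/2$ in any decomposition of $x$ into paths. $\square$

Choose the settings independently and uniformly at random. Consider a deterministic feasible method, and tell it the setting of every switch that it probes. This can only help the method. Conditionally on its history, the unprobed settings remain independent and uniform.

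The true path is then a Markov chain on the wires. It follows the known setting at a probed switch, and it makes a fair choice at an unprobed switch. All its transition matrices are doubly stochastic.

Divide the layers into $2T$ *sections* of $w$ consecutive layers. In a section, there is exactly one *route* from each entry wire to each exit wire. A route is *clean* if it meets no switch probed so far. It is *hidden* if it is clean and at least $M/2$ of the $M$ routes with the same exit are clean.

Initially all routes are hidden. The set of hidden routes depends only on which switches have been probed, and it can only shrink.

**Lemma 3.2.** *Condition on any history. Let $p_\tau(v)$ be the probability that the true path leaves section $\tau$ on wire $v$ and uses a hidden route in at least one of the sections $1,\dots,\tau$. Then $p_\tau(v)\le2/M$.*

*Proof.* We use induction, starting from $p_0=0$. Let $\pi$ be the law of the entry wire of section $\tau$, and let $\Pi$ be the transition matrix of that section. A clean route $(u,v)$ has $\Pi(u,v)=1/M$. Therefore

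$$p_\tau(v)=\sum_{u:\,(u,v)\text{ hidden}}\frac{\pi(u)}M+\sum_{u:\,(u,v)\text{ not hidden}}p_{\tau-1}(u)\,\Pi(u,v).$$

If no hidden route ends at $v$, the bound follows from $\sum_u\Pi(u,v)=1$.

Otherwise, at least $M/2$ hidden routes end at $v$. The entries $\Pi(u,v)$ in the second sum then add up to at most $1/2$. Each of the two sums is thus at most $1/M$. $\square$

**Theorem 3.1.** *Let $n$ be a positive integer and $L,R,\varepsilon>0$, with $s:=\min\{n^{1/3},LR/\varepsilon\}\ge2$. There are a polytope $\Lambda\subseteq\mathbb R^n$ and a point $x_0\in\Lambda$ with the following property. For every randomized feasible method that makes fewer than*

$$\Big\lfloor\frac{s}{64\log_2s}\Big\rfloor$$

*evaluations, there is a diagonal system satisfying Assumption 2.1 on which the output has $\|F(x)\|\le\varepsilon$ with probability at most $1/4$.*

*Proof.* Put $w:=\lfloor2\log_2s\rfloor$ and $T:=\lfloor s/(32w)\rfloor$. Then $T$ is at least the displayed number, and we may assume $T\ge1$. We have

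$$s^2/2\le M\le s^2,\qquad K\le s/16,\qquad 2MK\le n,\qquad 256KwT\le M.\tag{3.2}$$

Fix the unused coordinates at zero. Multiply the variables by $R/\sqrt{2K}$ and the operator by $LR/\sqrt{2K}$. Then Assumption 2.1 holds, and the tolerance of Lemma 3.1 becomes $LR/(4\sqrt2K)\ge\varepsilon$. It therefore suffices to treat the unscaled problem with tolerance $1/(4\sqrt K)$.

Fix the random seed of the method, and count its output as one more query. There are then at most $T$ queries. They probe at most $4KwT$ switches in each section.

Each switch lies on $2M$ routes, so at most $8KwTM$ routes of a section are not clean. At each exit, the routes that are not hidden are at most twice as many as those that are not clean. Thus at most $16KwTM$ routes of a section ever cease to be hidden.

Say that a section *falls* at a query if the route of the true path in that section ceases to be hidden at this query. Say that it falls *early* if, just before this query, the true path also has a hidden route in an earlier section.

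The routes that cease to be hidden at a query are determined by the preceding history. Condition on this history. By Lemma 3.2, the probability that the true path takes a given one of these routes after an earlier hidden route is at most $(2/M)(1/M)$. Summing over the queries and using (3.2), a given section falls early with probability at most

$$\frac2{M^2}\cdot16KwTM\le\frac18.$$

The expected number of sections that fall early is therefore at most $T/4$.

At each query, at most one section falls without falling early. By Lemma 3.1, success requires all $2T$ sections to fall. Hence at least $T$ of them must fall early, which has probability at most $1/4$ by Markov's inequality.

Averaging over the seed shows that, for some fixed choice of settings, the method succeeds with probability at most $1/4$. $\square$

### 3.2. Comparison with inertial and infeasible methods

Let $\mathcal N$ be the least number of evaluations with which a feasible method reaches $\|F(x)\|\le\varepsilon$ on all diagonal systems in $\mathbb R^n$ that satisfy Assumption 2.1. The following result holds both for deterministic methods and for randomized methods with success probability $1/2$.

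**Corollary 3.1.** *If $s=\min\{n^{1/3},LR/\varepsilon\}\ge2$, then*

$$\Big\lfloor\frac s{64\log_2s}\Big\rfloor\le\mathcal N\le O\Big(\min\Big\{\frac{LR}\varepsilon,\ n^{1/3}\log^5\frac{nLR}\varepsilon\Big\}\Big).$$

*Proof.* By Theorems 2.2 and 3.1, only the bound $O(LR/\varepsilon)$ remains to be shown.

We use the inertial projected gradient method of Auslender and Teboulle [5]; see also [6]. For a convex function $f$ with $L$-Lipschitz gradient on $X_0$, it evaluates one gradient per iteration, always in $X_0$. Its iterates lie in $X_0$ and satisfy $f(x_j)-\min_{X_0}f=O(LR^2/j^2)$.

Here $\nabla f=g$ and $g(x^*)=0$. Monotonicity and Lipschitz continuity give $g_i(x_i)^2\le2L\big(f_i(x_i)-f_i(x_i^*)\big)$ for every $x\in X_0$ and every $i$. Summing over $i$ shows that the residual after $j$ iterations is $O(LR/j)$. $\square$

**Remark 3.1.** The polynomial cost is caused by feasibility. Suppose that a diagonal system may be evaluated anywhere in the smallest box containing $X_0$. Simultaneous bisection then encloses the zero intervals of all the $g_i$, with error at most $\varepsilon/(L\sqrt n)$, in $O(\log(nLR/\varepsilon))$ evaluations. Any point of $X_0$ in the product of these enclosures has residual at most $\varepsilon$.

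### 3.3. The traffic equilibrium model

Consider a known network with $m\ge2$ links and known origin–destination demands of total size $1$, routed on simple paths. Let $\Lambda\subseteq[0,1]^m$ be the polytope of link flows that meet the demands. Link $i$ has an unknown nondecreasing $1$-Lipschitz delay $g_i:[0,1]\to[0,1]$.

An *observation* routes the demands in some way and returns the resulting delay on every link. A flow $x\in\Lambda$ is an *$\varepsilon$-equilibrium* if

$$\max_{y\in\Lambda}\langle g(x),x-y\rangle\le\varepsilon.$$

This says that the average travel time exceeds the average shortest available travel time by at most $\varepsilon$. No-regret routing approaches such flows in a number of rounds polynomial in $1/\varepsilon$ [18]. Payoff queries for congestion games with finitely many players are studied in [19].

**Corollary 3.2.** *For $0<\varepsilon\le1$, an $\varepsilon$-equilibrium can be found deterministically from $O(m^{1/3}\log^5(m/\varepsilon))$ observations. For $\varepsilon\le m^{-1/3}$ and large $m$, every randomized method with success probability $1/2$ needs $\Omega(m^{1/3}/\log m)$ observations in the worst case. The lower bound holds even for acyclic networks with at most $m$ links, one origin and one destination.*

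*Proof.* Divide flows and delays by $\sqrt m$, and apply Theorem 2.1 with $B=0$, $A=I$ and $\eta=\varepsilon/(5m)$. This gives the upper bound.

For the lower bound, use the network of Theorem 3.1 with $s=m^{1/3}$ and the delays (3.1). Merge the vertices with $t=K$ into one destination. The true path has zero delay, and $0\le g_e(x_e)\le x_e$. Hence an $\varepsilon$-equilibrium satisfies

$$\|g(x)\|^2\le\langle g(x),x\rangle=\langle g(x),x-x^*\rangle\le\varepsilon\le\frac1{16K}.$$

Lemma 3.1 and the proof of Theorem 3.1 now apply. $\square$

## 4. THE CONCLUSION

We studied Lipschitz monotone equations made of a known operator and $m$ unknown monotone scalar functions that can be observed only on the feasible set. At high accuracy, their worst-case evaluation complexity is $m^{1/3}$, up to factors logarithmic in $m$ and $LR/\varepsilon$. For diagonal systems it is $\min\{LR/\varepsilon,n^{1/3}\}$, up to the same factors. Within this class of systems and among feasible methods, this answers the question about inertia raised in [1]: an inertial method is nearly optimal until $LR/\varepsilon$ reaches $n^{1/3}$, and Theorem 2.2 is nearly optimal beyond that point.

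The results concern exact evaluations, and we have not tested the algorithms numerically. Step 1 of Algorithm 1 is a nonconvex search over a known set. We do not know whether the cube root bound can be attained in polynomial time.
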